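# Can Near Access-Freeness be Reduced to Privacy in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near access-freeness (NAF) is a copyright guarantee for generative models that asks for less than differential privacy. Elkin-Koren, Hacohen, Livni and Moran showed that the stability premise behind NAF constructions also yields $(\varepsilon,\delta)$-private generation, with sample overhead logarithmic in $1/\delta$. Their reduction comes with no bound on running time. We determine how much privacy NAF yields in polynomial time, for models that are given as samplers.

Suppose that a learner combines $t\ge2$ shards of data. Suppose also that, on every input, an event of probability $x$ under the safe model of any one shard has probability at most $\psi(x)$ under the combined model, where $\psi$ is concave and nondecreasing. Put $\theta=\psi\big(1/((e^\varepsilon-1)n)\big)$ and assume $t\theta\le1/2$. From $n$ shards one can efficiently generate one content with $\delta=3t\theta/n$, at an additional error of $2t\theta$. Under the decisional Diffie–Hellman and decisional linear assumptions, this $\delta$ is optimal up to a constant factor, for error bounded away from $1$ and for every $\psi$ with $\psi(x)\ge\min\{1,12x\}$. The hard task depends on $\psi,n,t,\varepsilon$, and $n,t,e^\varepsilon$ must be polynomially bounded.

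For constant $t$ and $\varepsilon$ and a constant NAF budget of at least $\ln6$, the optimal worst-case $\delta$ is $\Theta(n^{-2})$ for the max-divergence, $\Theta(n^{-2+1/a})$ for the Rényi divergence of order $a>1$, and $\Theta(1/(n\log n))$ for the KL divergence. Without a time limit, $\tilde O(\log(1/\delta)/\varepsilon)$ examples suffice on the same tasks.

## 1 Introduction

Generative models are trained on large collections of protected works, and their developers would like to promise that no output copies any one of them. Two formal promises have received most of the attention. Differential privacy (DP) [12] compares a learner with itself, run on a sample in which the work was replaced. Its relevance to copyright was noted by Bousquet, Livni and Moran [4]. Near access-freeness, due to Vyas, Kakade and Barak [26], compares the learned model with a separate *safe model* that never saw the work.

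Elkin-Koren, Hacohen, Livni and Moran [13] argue that neither promise matches copyright law. On the technical side, they show that the two promises are close to each other. A learner that returns similar models on independent samples can be made NAF [26]. By [13, Proposition 1] it can also be made private, with a sample that grows only logarithmically in $1/\delta$. The proof couples all the distributions on the domain, and the domain of a generative model is exponentially large. This leads to the following question:

> *If a generative task has an efficient NAF learner, how private can an efficient learner for it be?*

An illustration shows where the difficulty lies. Alice has a process that takes several sealed manuscripts and produces a sealed piece. The piece keeps what the manuscripts share and has erasures wherever they disagree. Alice cannot open any of the seals.

If Bob contributes an unusual manuscript, it is not copied, but it leaves a recognizable pattern of erasures. This is consistent with NAF. A safe model for Bob can take Carol's manuscript and erase parts of it at random, and it produces Bob's pattern reasonably often.

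Privacy requires more. Alice's *actual* output must sometimes show the pattern when Bob is absent, so she must sometimes run the safe model. But the model that is safe for Bob copies from Carol. NAF only needs the safe model to exist, whereas privacy forces Alice to use it.

We prove that this conflict determines the answer. Running the safe model with a suitable small probability gives an efficient reduction from NAF to DP (Proposition 1). Under standard cryptographic assumptions, and provided that the NAF guarantee allows a constant factor of slack, there are tasks on which no efficient learner improves on this reduction by more than a constant (Proposition 2). The lower bound applies to all efficient learners, including those that do not use the NAF learner as a black box.

The hard tasks satisfy the premise of [13, Proposition 1] perfectly: a single example determines the target model. Under the same assumptions, then, the logarithmic overhead of that proposition cannot be attained efficiently. This remains so when the task also has an efficient learner that is NAF on every dataset with an arbitrarily small constant budget (Corollary 4).

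### 1.1 Related Work

Vyas et al. [26] define NAF for a general divergence, with the max and KL divergences as their defaults. Their constructions, like later decoding methods [17], evaluate the probabilities that a model assigns to its outputs. We assume only that models can be sampled. They also note that a NAF model need not itself be private, and Cohen [7] shows that NAF can permit copying under repeated or data-dependent prompts. These results concern particular NAF models. We ask whether *any* efficient private learner solves the same task. Our accuracy measure is that of [13], and it is close to the private sampling objective of Raskhodnikova et al. [23].

Statistical reductions from stability to privacy through correlated sampling appear in [14, 6, 18]. Blanc, Pires and Pitassi [2] point out that such reductions are inefficient and ask for efficient analogues. The closest lower bound is due to Bun et al. [6]. Using rerandomizable encryption, they give a task that is efficiently solvable with privacy but not with replicability. We borrow their use of rerandomization, although in our setting privacy is the hard side. We know of no earlier computational separation between NAF and DP.

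Our other tools also have precedents. Signatures keep a private algorithm from inventing records in [10, 25], and Bun, Chen and Vadhan [5] combine them with witness-indistinguishable proofs. Using proofs to restrict homomorphic operations is the idea of targeted malleability [3]. Our hidden slot is in the spirit of the lossy branches of [22]. The upper bound combines subsampling [1] with mixing in a second model, as is done with a public model in [15]. Describing a guarantee by a concave function follows [8].

## 2 Near access-freeness as a source of privacy

Let $\lambda$ be a security parameter. *Efficient* means randomized polynomial time in $\lambda$, with advice allowed. Algorithms may draw exactly from a finite range and toss a coin of given bias. We write $\mathrm{negl}$ for a quantity of order $\lambda^{-\omega(1)}$, and $\|\cdot\|$ for total variation distance.

A *task* draws public parameters, a data distribution $D$ and a target model $q^\star$, over a finite domain whose elements have polynomial length. A learner $B$ receives the public parameters and a sample $S$ drawn i.i.d. from $D$. It outputs a model, which is given as a sampling circuit. Let $B_S$ be the law of one content drawn from this model, averaged over the coins of $B$. The *error* of $B$ is
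$$\mathrm{err}(B)=\mathbb E\,\|B_S-q^\star\|,$$
where the expectation is over the task and the sample.

**Differential privacy.** We call $B$ $(\varepsilon,\delta)$-private if, for all public parameters, all $S,S'$ that differ in one example, and all events $E$,
$$B_S(E)\le e^\varepsilon B_{S'}(E)+\delta .$$
This protects a single generated content. It follows by post-processing from privacy of the whole model, so our lower bounds apply to that notion too. Our upper bound meets both notions, since its model is a point mass.

**The statistical reduction.** Let $A$ be a learner whose models $q^A_S$ satisfy $\mathbb E\|q^A_{S_1}-q^A_{S_2}\|\le\alpha$ for independent samples of size $m$. Proposition 1 of [13] gives an $(\varepsilon,\delta)$-private $B$ that uses $\tilde O\big(\frac{m}{\eta\varepsilon}\log\frac1\delta\big)$ examples and satisfies
$$\mathbb E\|B_{S}-q^A_{S_1}\|\le \frac{2\alpha}{1+\alpha}+O(\eta).$$
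Call a task *perfectly stable* if some efficient learner outputs exactly $q^\star$ from any one example in the support of $D$. Then $m=1$ and $\alpha=0$. Without a time limit, $\tilde O(\log(1/\delta)/\varepsilon)$ examples therefore give any constant error.

**Near access-freeness.** We use the sharded safe function of [26]. A *safe learner* maps one shard $S_j$ to a model $q_{S_j}$. A *$t$-shard learner* maps $t\ge2$ shards to a model $p_{S_1,\dots,S_t}$. If a work appears in at most $t-1$ examples, directly or through derivative works, then some $q_{S_j}$ had no access to it.

The learner is *$k$-NAF for a divergence $\Delta$* if $\Delta(p_{S_1,\dots,S_t}\|q_{S_j})\le k$ for all public parameters, all inputs and all $j$. We use natural logarithms. We require one budget for all inputs because privacy is also a worst-case notion. A NAF learner is efficient if both it and its safe learner are.

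A NAF guarantee is applied by bounding the probabilities of events, so it is convenient to state it in that form. Let $\psi:[0,1]\to[0,1]$ be concave and nondecreasing. The learner is *$\psi$-NAF* if, for all public parameters, all inputs, all $j$ and all events $E$,
$$p_{S_1,\dots,S_t}(E)\le\psi\big(q_{S_j}(E)\big).$$
The max-divergence notion studied in [13] is the case $\psi(x)=\min\{1,e^kx\}$.

**What can be done efficiently.** For $n\ge t$ and $\varepsilon>0$, put
$$x_0=\frac1{(e^\varepsilon-1)n},\qquad \theta=\psi(x_0),\qquad\text{and assume } x_0\le1,\quad t\theta\le\tfrac12. \tag{1}$$

**Proposition 1.** *Assume (1). For every efficient $t$-shard $\psi$-NAF learner $p$ there is an efficient learner $B$ on $n$ shards that is $(\varepsilon,\,3t\theta/n)$-private and has $\mathrm{err}(B)\le\mathrm{err}(p)+2t\theta$.*

**What cannot be done efficiently.** By *the cryptographic assumptions* we mean the decisional Diffie–Hellman (DDH) assumption in a prime-order group and the decisional linear assumption in a separate bilinear group, both against polynomial-size adversaries. Our main result is that Proposition 1 is optimal.

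**Proposition 2.** *Make the cryptographic assumptions. Let $n$, $t$ and $e^\varepsilon$ be polynomially bounded, let $\psi(x)\ge\min\{1,12x\}$ for all $x$, and assume (1). There is a perfectly stable task with the following properties.*

1. *It has an efficient $t$-shard $\psi$-NAF learner with negligible error and one example per shard.*
2. *Every efficient $(\varepsilon,\delta)$-private learner $B$ on $n$ examples has*
$$\delta\ \ge\ \big(1-\mathrm{err}(B)\big)\,\frac{t\theta}{30\,n}-\mathrm{negl}.$$

The optimal $\delta$ thus depends on a single value of $\psi$. For $\varepsilon\le1$, this is the protection that NAF gives to events of safe probability about $1/(\varepsilon n)$.

**The choice of divergence.** The same construction gives the optimal rates for the usual divergences.

**Corollary 3.** *Fix constants $t\ge2$, $\varepsilon>0$ and $k\ge\ln 6$, and let $n\to\infty$ be polynomially bounded. Define $\delta_\Delta(n)$ by the following table.*

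| Divergence $\Delta$ | $\delta_\Delta(n)$ |
|---|---|
| max-divergence | $n^{-2}$ |
| Rényi of fixed order $a>1$ | $n^{-2+1/a}$ |
| KL | $1/(n\log n)$ |

*Every efficient $t$-shard learner that is $k$-NAF for $\Delta$ yields an efficient $(\varepsilon,O(\delta_\Delta(n)))$-private learner on $n$ shards, with additional error $o(1)$.*

*Conversely, under the cryptographic assumptions, some perfectly stable task has such a NAF learner with negligible error and one example per shard, while every efficient $(\varepsilon,\delta)$-private learner on $n$ examples with error at most $1/2$ has $\delta=\Omega(\delta_\Delta(n))$. This task may depend on $n$.*

Running a learner on $t$ randomly chosen shards gives $\delta=t/n$ with no assumption at all. In the worst case, therefore, a KL guarantee improves on this trivial rate by only a logarithmic factor.

**Small budgets and derivative works.** The lower bounds above need a budget of constant size. If the safe model may use all the remaining data, a separation holds at every positive constant budget. It also holds when a work reaches the sample through many derivative works, a concern raised in [13].

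**Corollary 4.** *Make the cryptographic assumptions. For every constant $k>0$ and polynomially bounded $r\ge1$, there is a perfectly stable task with the following properties.*

1. *It has an efficient learner $\bar p$ with negligible error. For every sample $S$ and every set $C$ of at most $r$ positions, $\bar p_S\le e^k q_{S,C}$ pointwise, where $q_{S,C}$ is an efficient model that does not read the examples in $C$.*
2. *For all polynomially bounded $n$ and $e^\varepsilon$, every efficient $(\varepsilon,\delta)$-private $B$ on $n$ examples has $\mathrm{err}(B)\ge1-2e^\varepsilon n^2\delta-\mathrm{negl}$. In particular, negligible $\delta$ forces error $1-\mathrm{negl}$.*

## 3 The gap between near access-freeness and efficient privacy

All our lower bounds come from one family of tasks, which implements the sealed manuscripts of the introduction. We describe it here and give the proofs in Appendix A.

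### 3.1 Cryptographic tools

The assumptions are used only through the following three known constructions.

- **Encryption.** Let $G=\langle g\rangle$ be the DDH group, and let $\mathbb F$ be the field of prime order $|G|\ge2^\lambda$. ElGamal encryption [11] with public key $h$ is $\mathrm{Enc}(v;\rho)=(g^\rho,h^\rho g^v)$, for $v,\rho\in\mathbb F$. We write ciphertexts additively, so that $\mathrm{Enc}$ is a linear bijection $\mathbb F^2\to G^2$. Adding $\mathrm{Enc}(0;\rho)$ with uniform $\rho$ turns any encryption of $v$ into a fresh one. The key holder can recover $g^v$, and so can test whether $v$ equals a given value. Encryptions of any two lists of equal polynomial length are computationally indistinguishable. Vectors are encrypted coordinatewise.

- **Signatures.** There is a signature scheme in which honest signatures always verify, and an efficient adversary with a signing oracle produces a valid signature on a new message with only negligible probability [24].

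- **Dual-mode proofs.** Groth, Ostrovsky and Sahai [16] give non-interactive proofs for NP with two computationally indistinguishable kinds of reference string. With a *hiding* string, honest proofs always verify, and all witnesses for a statement induce exactly the same distribution of proofs. A *binding* string comes with a trapdoor that efficiently extracts a witness from every accepted proof.

### 3.2 The task

Fix polynomially bounded integers $t\ge2$ and $U,L\ge1$. A plaintext is a vector $x=(x_0,x_1,\dots,x_L)\in\mathbb F^{L+1}$. We call coordinate $0$ its *theme* and the other coordinates its *flags*. In this section and in Appendix A.2, the letter $x$ always denotes a plaintext.

**Public parameters.** Draw a secret *slot* $\tau\in[U]$ uniformly. Publish an encryption key, a signature verification key, a hiding reference string, and fresh ciphertexts $w_1,\dots,w_U$. Here $w_\tau$ encrypts $0$ and the others encrypt $1$. For $u\in[U]$ and $s\in\mathbb F^L$, let
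$$\mathrm{mask}(u,s)=(0,s_1w_u,\dots,s_Lw_u).$$
Adding a mask with uniform $s$ makes all the flags uniform if $u\neq\tau$. It leaves the plaintext unchanged if $u=\tau$.

**Works.** A work is a pair $c=(e,\sigma)$, where $e$ is a vector of $L+1$ ciphertexts. It is *valid* if $\sigma$ is a valid signature on $e$. The task draws a secret theme $v\in\mathbb F$, and $D$ is the law of a signed fresh encryption of $(v,0,\dots,0)$.

**Contents.** A content is either $\bot$ or a triple $(u,e^*,\pi)$. It is *accepted* if $\pi$ verifies as a proof that $(u,e^*)$ has a witness of one of two kinds.

- A *solo witness* consists of a valid work $(e,\sigma)$ and vectors $d,\rho,s$ such that
$$e^*=e+\mathrm{Enc}(d;\rho)+\mathrm{mask}(u,s).$$
- A *joint witness* consists of $t$ valid works with distinct $e_1,\dots,e_t$, vectors $\rho,s$, and nonzero coefficients $r_{jl}$ with $\sum_jr_{jl}=1$ for each $l$, such that
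$$e^*=\Big(\sum_{j=1}^t r_{jl}\,e_{jl}\Big)_{l=0}^L+\mathrm{Enc}(0;\rho)+\mathrm{mask}(u,s).$$

**Three learners.** Each of the following models draws $u,\rho,s$ uniformly, forms $e^*$, and attaches a proof made from the witness it holds. Each returns $\bot$ if one of its works is invalid.

1. The *stable model* $q^A_c$ uses a solo witness with $d=0$.
2. The *safe model* $q_c$ returns $\bot$ with probability $1/3$. Otherwise it draws a uniform subset $T\subseteq\{0,\dots,L\}$ and uses a solo witness in which $d$ is uniform on the coordinates in $T$ and zero elsewhere.
3. The *combined model* $p_{c_1,\dots,c_t}$ draws, independently for each $l$, a uniform vector $(r_{jl})_j$ with sum $1$. It returns $\bot$ if some coefficient is zero or two of the $e_j$ coincide. Otherwise it uses the joint witness.

The target $q^\star$ is $q^A_c$ for $c$ in the support of $D$. We show below that it does not depend on $c$.

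### 3.3 What the task guarantees

**Proposition 5.** *Under the cryptographic assumptions, the task has the following properties.*

1. *It is perfectly stable, and the combined learner has negligible error.*
2. *Let $H$ be the set of contents with $u=\tau$. For all works $c_1,\dots,c_t$ and all $j$, the model $p=p_{c_1,\dots,c_t}$ satisfies*
$$p(H)\le\frac1U,\qquad p(z)\le3\,q_{c_j}(z)\ \text{ for } z\notin H,\qquad p(z)\le3\cdot2^L\,q_{c_j}(z)\ \text{ for } z\in H.$$
3. *For all polynomially bounded $n$ and $e^\varepsilon$, every efficient $(\varepsilon,\delta)$-private $B$ on $n$ examples satisfies*
$$1-\mathrm{err}(B)\ \le\ \delta n\left(1+\frac Ut+\frac{(e^\varepsilon-1)n+1}{t\,(2^L-1)}\right)+\mathrm{negl}. \tag{2}$$

The proof shows that an efficient learner must choose a solo or a joint operation, and that its choice is essentially independent of the plaintexts and of $\tau$. A solo operation that keeps the theme exposes one work, which gives the first term of (2). A joint operation in slot $\tau$ reveals the flags of an unusual work. The learner can charge this leak to $\delta$, which gives the second term. It can also hide the leak by producing every flag pattern through solo operations, which gives the third.

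Stability alone corresponds to an extreme choice of parameters. With $U=1$ and $L=t=\lambda$, inequality (2) becomes $1-\mathrm{err}(B)\le(1+o(1))\,\delta n+\mathrm{negl}$. Thus, under the cryptographic assumptions, an efficient version of [13, Proposition 1] needs overhead $\Omega(1/\delta)$ for inverse-polynomial $\delta$, even when $\alpha=0$.

## 4 Discussion

**Where the gap comes from.** Elkin-Koren et al. list several differences between NAF and DP. The difference between protecting a model and protecting a content does not explain our gap, because the lower bounds already hold for one content.

One-sidedness does not explain it either. Suppose that a learner is its own safe learner, so that $p_S\le e^kp_{S\setminus c}$ for samples of all sizes. Let $B$ keep each example independently with probability $\gamma$ and then run $p$. Conditioning on whether $c$ is kept gives
$$(1-\gamma)\,B_{S\setminus c}\le B_S\le(1-\gamma+\gamma e^k)\,B_{S\setminus c}.$$
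Hence $B$ is private with $\delta=0$, and it is efficient whenever $p$ is. The gap comes from the freedom to choose a safe model that protects one work while copying others.

**Scope.** The proof applies the privacy inequality only to events that can be decided efficiently with the decryption key. The lower bounds therefore also hold for indistinguishability-based computational DP against polynomial-size tests [20].

The hard tasks are cryptographic constructions, and their target model differs from their data distribution. We claim no lower bound for models whose probabilities can be evaluated, such as autoregressive language models. We also leave open the exact rate for very small budgets, and whether the same rates hold when the target must equal the data distribution.

## A Proofs

Since $\psi$ is nonnegative, nondecreasing and concave, the quantities in (1) satisfy
$$\theta\min\{1,x/x_0\}\le\psi(x)\le\theta\max\{1,x/x_0\}\qquad\text{for all }x\in[0,1]. \tag{3}$$

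### A.1 Proof of Proposition 1

Let $\gamma=2t\theta\le1$. With probability $\gamma$, the learner $B$ picks a uniform shard and draws a content from its safe model. Otherwise it picks a uniform ordered tuple of $t$ distinct shards and draws a content from their model $p$. The learner is efficient. Each tuple is distributed like an input of $p$, so convexity of total variation gives $\mathrm{err}(B)\le\mathrm{err}(p)+\gamma$.

Let $S$ and $S'$ differ only in shard $i$, and fix an event $E$. Put
$$x=\frac1{n-1}\sum_{j\ne i}q_{S_j}(E).$$
Let $b$ be the probability that $B$ does not use shard $i$ and outputs a content in $E$. This probability is the same for $S$ and $S'$, and
$$B_{S'}(E)\ge b\ge\gamma\,\frac{n-1}n\,x\ge t\theta x.$$

A random tuple contains $i$ with probability $t/n$. Given that it does, its first entry other than $i$ is uniform among the remaining shards. Apply the NAF inequality to that entry and then Jensen's inequality. The conditional probability of $E$ is then at most $\psi(x)$, so
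$$B_S(E)\le b+\frac tn\,\psi(x)+\frac\gamma n .$$
By (3),
$$\frac tn\,\psi(x)\le\frac{t\theta}n\Big(1+\frac x{x_0}\Big)=\frac{t\theta}n+(e^\varepsilon-1)\,t\theta x\le\frac{t\theta}n+(e^\varepsilon-1)\,b.$$
Therefore $B_S(E)\le e^\varepsilon b+3t\theta/n\le e^\varepsilon B_{S'}(E)+3t\theta/n$. ∎

### A.2 Proof of Proposition 5

**Parts 1 and 2.** Fix the public parameters. Every pair $(u,e^*)$ has a solo witness, because $\mathrm{Enc}$ is onto. Let $\Pi(u,e^*)$ be the law of its proof. The reference string is hiding, so this law does not depend on the witness.

For a plaintext $x$ and a set $T\subseteq\{0,\dots,L\}$, define a distribution $Q_{x,T}$ as follows. Draw $u$ uniformly. Replace the coordinates of $x$ in $T$ by independent uniform values, and if $u\ne\tau$ do the same to all the flags. Let $e^*$ be a fresh encryption of the result, and draw $\pi\sim\Pi(u,e^*)$. If $c$ is a valid work with plaintext $x$, then
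$$q^A_c=Q_{x,\emptyset},\qquad q_c=\frac13\,\mathbf 1_\bot+\frac1{3\cdot2^L}\sum_TQ_{x,T}. \tag{4}$$
All the works in the support of $D$ have the same plaintext. Hence $q^\star$ is well defined and the task is perfectly stable.

Now consider $p=p_{c_1,\dots,c_t}$. We always have $p(\bot)\le1\le3q_{c_j}(\bot)$. If a work is invalid or two of the $e_j$ coincide, then $p(\bot)=1$ and part 2 holds.

Otherwise let $x^1,\dots,x^t$ be the plaintexts, and let $T$ be the set of coordinates on which they do not all agree. For a uniform vector $(r_{jl})_j$ with sum $1$, the value $\sum_jr_{jl}x^j_l$ equals the common value if $l\notin T$. If $l\in T$, it is a nonconstant affine function of the vector and is therefore uniform. So if we allowed zero coefficients and drew $\pi$ from $\Pi(u,e^*)$, the output would have law $Q_{x^j,T}$, for every $j$. The actual model only moves some of this mass to $\bot$. Thus
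$$p(z)\le Q_{x^j,T}(z)\qquad\text{for all }z\ne\bot. \tag{5}$$

This gives $p(H)\le1/U$, and together with (4) it gives $p(z)\le3\cdot2^Lq_{c_j}(z)$. For $z\notin H$, the value $Q_{x^j,T}(z)$ depends on $T$ only through whether $0\in T$. So $2^L$ terms of the sum in (4) are equal to it, and $p(z)\le3q_{c_j}(z)$. This proves part 2.

On a sample from $D$ we have $T=\emptyset$, so (5) gives $\|p-q^\star\|=p(\bot)$. Each coefficient is marginally uniform because $t\ge2$, and two fresh encryptions coincide with probability at most $1/|\mathbb F|$. Hence $\mathbb E\,p(\bot)\le(t^2+t(L+1))/|\mathbb F|$, which is negligible. This proves part 1.

**Part 3.** Fix an efficient $B$. We first show that $B$ behaves like an algorithm that chooses its operation without looking at the data.

For $\tau\in[U]$ and a list $X=(x^1,\dots,x^n)$ of plaintexts, define the experiment $\mathrm{Exp}(\tau,X)$ as follows. Generate the public parameters with slot $\tau$. Give $B$ signed fresh encryptions $e_1,\dots,e_n$ of $x^1,\dots,x^n$, and draw one content from its model.

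We use two kinds of *test* on a pair $(u,y)$ consisting of a slot and a plaintext.

- $\mathsf{Theme}(v)$ holds if $y_0=v$.
- $\mathsf{Flags}(T)$ holds if $u=\tau$, $y_0=0$ and $\{l\ge1:y_l\ne0\}=T$.

A content $(u,e^*,\pi)$ *passes* a test if it is accepted and the test holds for $u$ and the plaintext of $e^*$.

A *recipe* $\omega$ takes one of three forms, and it is evaluated on $X$ as follows.

- A solo recipe $(u,i,d)$ has $\omega(X)=(u,\,x^i+d)$.
- A joint recipe $(u,I,r)$ has $\omega(X)=\big(u,\,(\sum_{i\in I}r_{il}x^i_l)_l\big)$. Here $I\subseteq[n]$ has size $t$, and the $r_{il}$ are nonzero with $\sum_{i\in I}r_{il}=1$.
- The recipe $\bot$ passes no test.

**Lemma 6.** *There are a negligible function $\nu$ and a random recipe $\Omega$, whose law does not depend on $\tau$ or $X$, such that for all $\tau$, all $X$ and every test $\phi$,*
$$\Big|\Pr\big[\text{the content in }\mathrm{Exp}(\tau,X)\text{ passes }\phi\big]-\Pr\big[\Omega(X)\text{ passes }\phi\big]\Big|\le\nu .$$

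*Proof.* We change the experiment in three steps. Each reduction receives $(\tau,X,\phi)$ as advice. Taking the worst such triple for each $\lambda$ gives one negligible bound for all of them.

First, replace the hiding reference string by a binding one. Given a string of either kind, a distinguisher can generate all the other keys, run the experiment, and decide the test with the decryption key. So the probability of passing changes only negligibly.

Second, define a recipe $\omega$ from the output. If the content is not accepted, let $\omega=\bot$. Otherwise extract a witness with the trapdoor. If the witness contains a work whose ciphertext vector is not among $e_1,\dots,e_n$, let $\omega=\bot$. This event is a signature forgery. It has negligible probability, because the experiment can be run with a signing oracle.

In the remaining case, replace each work in the witness by the first index at which its ciphertext vector occurs, and discard $\rho$ and $s$. Distinct vectors receive distinct indices, so together with $u$ this is a recipe. By linearity, the plaintext of $e^*$ is the plaintext in $\omega(X)$ plus that of $\mathrm{mask}(u,s)$. The mask never changes the theme, and it changes nothing when $u=\tau$. Hence, unless there is a forgery, the content passes $\phi$ exactly when $\omega(X)$ does.

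Third, replace all the plaintexts inside $e_1,\dots,e_n$ and $w_1,\dots,w_U$ by zeros, but keep evaluating $\omega$ on the original list $X$. The event that $\omega(X)$ passes $\phi$ can be decided from the extraction trapdoor and the advice, without the decryption key. By the security of ElGamal encryption under DDH (see [19]), its probability changes only negligibly.

The process that generates $\omega$ in this last experiment involves neither $\tau$ nor $X$. Let $\Omega$ be its output. ∎

Suppose that $X$ and $X'$ differ in one entry. We can couple $\mathrm{Exp}(\tau,X)$ and $\mathrm{Exp}(\tau,X')$ so that they have the same public parameters and their samples differ in at most one work. Apply privacy to each realization, take the average, and use Lemma 6. With $\delta_1=\delta+(1+e^\varepsilon)\nu$, we obtain
$$\Pr[\Omega(X)\text{ passes }\phi]\le e^\varepsilon\Pr[\Omega(X')\text{ passes }\phi]+\delta_1. \tag{6}$$

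Put $\delta_2=\delta_1+e^\varepsilon/|\mathbb F|$, so that $\delta_2=\delta+\mathrm{negl}$. Call a solo recipe *copying* if $d_0=0$. We use the following probabilities under $\Omega$.

- $J$ is the probability of a joint recipe, and $J_u$ is that of a joint recipe with slot $u$.
- $K$ is the probability of a copying recipe, and $K_{u,T}$ is that of a copying recipe with slot $u$ in which $d$ has support exactly $T$.

*Accuracy.* Let every entry of $X$ be $(v,0,\dots,0)$. A recipe passes $\mathsf{Theme}(v)$ exactly when it is joint or copying, and a content drawn from $q^\star$ always passes. Averaging Lemma 6 over $\tau$ and $v$ gives
$$1-\mathrm{err}(B)\le J+K+\nu. \tag{7}$$

*Copying recipes are rare.* Let $X'$ be the all-zero list, and let $X$ replace its $i$-th entry by $(v,0,\dots,0)$. On $X$, every copying recipe with index $i$ passes $\mathsf{Theme}(v)$. On $X'$, the probability of passing $\mathsf{Theme}(v)$, averaged over uniform $v$, is at most $1/|\mathbb F|$. By (6), the copying recipes with index $i$ have total probability at most $\delta_2$. Summing over $i$,
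$$K\le n\delta_2. \tag{8}$$

*Joint recipes must be hidden by copying recipes.* Fix $\tau$ and a nonempty $T\subseteq[L]$. Let $X'$ again be the all-zero list, and let $X$ replace its $i$-th entry by the indicator vector of $T$. We apply (6) to $\mathsf{Flags}(T)$.

On $X'$, every joint recipe produces the zero plaintext and fails. So the probability of passing is exactly $K_{\tau,T}$.

On $X$, every joint recipe with slot $\tau$ and $i\in I$ passes, because its coefficients are nonzero. Every recipe counted in $K_{\tau,T}$ whose index is not $i$ also passes.

A joint recipe contains exactly $t$ indices and a solo recipe contains one. Averaging (6) over $i\in[n]$ therefore gives
$$\frac tn\,J_\tau+\Big(1-\frac1n\Big)K_{\tau,T}\le e^\varepsilon K_{\tau,T}+\delta_2.$$
The law of $\Omega$ is the same for every $\tau$. We may thus sum over all $U$ slots and all $M=2^L-1$ nonempty sets. Since $\sum_{\tau,T}K_{\tau,T}\le K$,
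$$\frac{Mt}n\,J\le\Big(e^\varepsilon-1+\frac1n\Big)K+UM\delta_2 .$$
Together with (8), this yields
$$J\le n\delta_2\left(\frac Ut+\frac{(e^\varepsilon-1)n+1}{tM}\right).$$

Substitute this bound and (8) into (7). The factor that multiplies $\delta_2$ is polynomially bounded and $\delta_2-\delta$ is negligible, so (2) follows. ∎

### A.3 Proof of Proposition 2

By (1), $\theta\le1/4$. The assumption on $\psi$ then gives $\theta\ge12x_0$, and hence $x_0\le1/48$. Use the task of Section 3 with
$$U=\lceil2/\theta\rceil,\qquad L=\Big\lfloor\log_2\frac\theta{6x_0}\Big\rfloor\ge1.$$
Both are polynomially bounded, because $1/x_0$ is.

Let $E$ be an event and put $x=q_{c_j}(E)$. Split $E$ into its parts outside and inside $H$. Proposition 5(2) and (3) give
$$p(E)\le3x+\min\Big\{\frac1U,\ 3\cdot2^Lx\Big\}\le3x+\frac\theta2\min\Big\{1,\frac x{x_0}\Big\}\le3x+\frac{\psi(x)}2 .$$
If $\psi(x)<1$, then $3x\le\psi(x)/4$, and so $p(E)\le\psi(x)$. If $\psi(x)=1$, the same inequality is trivial. Thus the combined learner is $\psi$-NAF. Its error is negligible by Proposition 5(1).

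For the lower bound, note that $U\le3/\theta$, that $2^L-1\ge2^{L-1}\ge\theta/(24x_0)$, and that $(e^\varepsilon-1)n+1\le\frac{49}{48x_0}$. The expression in parentheses in (2) is therefore at most
$$1+\frac3{t\theta}+\frac{25}{t\theta}\le\frac{30}{t\theta}.$$
Rearranging (2) completes the proof. ∎

### A.4 Proof of Corollary 3

**Upper bounds.** Each divergence bound implies $\psi$-NAF for a suitable $\psi$.

- For the max-divergence, take $\psi(x)=\min\{1,e^kx\}$.
- For the Rényi divergence of order $a$, Hölder's inequality gives $\psi(x)=\min\{1,(e^kx)^{1-1/a}\}$, as in [21].
- For KL, take $\psi(x)=\max\{y:\mathrm{kl}(y\|x)\le k\}$, where $\mathrm{kl}$ is the divergence between Bernoulli distributions. This is a valid bound by data processing, and it is concave by joint convexity [9]. It is nondecreasing because it attains its maximum at $1$. Since $\mathrm{kl}(y\|x)\ge y\ln(1/x)-\ln2$, we have $\psi(x)\le(k+\ln2)/\ln(1/x)$.

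As $x_0=\Theta(1/n)$, the value $\theta$ is $O(1/n)$, $O(n^{-1+1/a})$ and $O(1/\log n)$ in the three cases. So (1) holds for large $\lambda$, and Proposition 1 applies.

**Lower bounds.** By Proposition 5(2), the ratio $p/q_{c_j}$ is at most $3$ outside a set of $p$-probability at most $1/U$, and at most $3\cdot2^L$ on that set.

- For the max-divergence, take $U=L=1$. The ratio is at most $6$, and the expression in parentheses in (2) is $O(n)$.
- For order $a$, take $L=\lceil\frac1a\log_2n\rceil$ and $U=\lceil2^{L(a-1)}/(2^{a-1}-1)\rceil$. Then
$$\mathbb E_p\big[(p/q_{c_j})^{a-1}\big]\le3^{a-1}\Big(1+\frac{2^{L(a-1)}}U\Big)\le6^{a-1},$$
so the divergence is at most $\ln6$. The expression in parentheses is $O(n^{1-1/a})$.
- For KL, take $U=L=\lceil\log_2n\rceil$. The divergence is at most $\ln3+\frac LU\ln2=\ln6$. The expression in parentheses is $O(\log n)$.

In each case, (2) with $\mathrm{err}(B)\le1/2$ gives $\delta=\Omega(\delta_\Delta(n))$. ∎

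### A.5 Proof of Corollary 4

Use the task with $t=r+1$ and $U=L=1$. The expression in parentheses in (2) is at most $2+(e^\varepsilon-1)n/2\le2e^\varepsilon n$. This proves part 2.

For part 1, let $N=\lceil5r/k\rceil$, and divide a sample of $Nt$ works into $N$ groups of size $t$. Let $p_i$ be the combined model of group $i$, and let $\bar p_S=\frac1N\sum_ip_i$. This learner is efficient, and its error is negligible by convexity.

Let $C$ be a set of at most $r$ positions, and let $W$ be the set of groups that meet $C$, so that $|W|\le r$. Since $t>r$, each group $i\in W$ has a position outside $C$. Let $c(i)$ be the work at the first such position, and define
$$q_{S,C}=\frac1{N+5|W|}\Big(\sum_{i\notin W}p_i+6\sum_{i\in W}q_{c(i)}\Big).$$
This is an efficient model that reads no example in $C$. Proposition 5(2) gives $p_i\le6q_{c(i)}$ for each $i\in W$. Therefore
$$\bar p_S\le\Big(1+\frac{5r}N\Big)q_{S,C}\le e^k\,q_{S,C}.\qquad∎$$
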